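# Sharp Parsimony Exponents for Adaptive Basis Layers with Analytic Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Basis Layer reduces a curve to $d$ linear scores that are chosen with the help of the response. It has been observed to need fewer scores than splines or principal components, but its approximation theory assumes that the target depends on finitely many scores to begin with. We drop this assumption and determine how much is saved. Let the curves lie in a Hölder ball of order $\alpha$, with an arbitrary distribution and no measurement error, and let the target range over a ball of functionals that are analytic in the supremum norm. The worst-case root mean squared error of the best $d$ bases chosen without the response has order $d^{-\alpha}$. For the best $d$ adaptive bases we prove that it is
$$d^{-\min\{3\alpha,\;2\alpha+1/2\}+o(1)}.$$
For $\alpha\le 1/2$, adaptation therefore reduces the required number of bases to essentially its cube root. We also find the exponents for uniform error and for a layer shared by several responses. The gain persists for Gevrey targets of order below $1+\alpha$ and disappears above that order. Finally, for bounded responses and known smoothness, a polynomial-time estimator attains the minimax exponents in the sample size and in the number of bases simultaneously.

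## 1 Introduction

A functional covariate $X(t)$, $t\in[0,1]$, must be reduced to finitely many numbers before a neural network can use it. These numbers are usually scores $\langle\beta_1,X\rangle,\dots,\langle\beta_d,X\rangle$, where the bases $\beta_i$ are splines or come from functional principal component analysis (FPCA). Yao, Mueller and Wang (2021) proposed to learn the bases from the response instead. In their architecture, AdaFNN, a Basis Layer computes the scores, and a feedforward network, which we call the *head*, turns them into a prediction. In their experiments, two to four learned bases were competitive with fifteen B-splines.

Their approximation theorem assumes that the target $F(X)=\mathbb E[Y\mid X]$ is exactly a function of finitely many scores. This builds parsimony into the model, and it excludes targets as simple as $\int X(t)^2\,dt$ or $\log\int e^{X(t)}dt$. The basic question about the architecture is thus left open: *when the target has no such structure, how many bases does adaptation save?*

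We answer this question for analytic targets and curves in a Hölder ball of order $\alpha$. Up to arbitrarily small losses in the exponents, the worst-case errors with $d$ bases are as follows.

| | bases chosen without the response | adaptive bases |
|---|---|---|
| root mean squared error | $d^{-\alpha}$ | $d^{-\min\{3\alpha,\,2\alpha+1/2\}}$ |
| uniform error | $d^{-\alpha}$ | $d^{-2\alpha}$ |

Each entry is both an upper and a lower bound. No assumption is made on the distribution of the curves within the ball. In the first column the bases may depend on that distribution, so FPCA is covered.

We add three results. First, we determine how the advantage decays when one layer serves several responses. Second, we locate the smoothness of the target at which the advantage vanishes. In particular, bounds on finitely many derivatives give no improvement in the exponent. Third, we show that bases with the optimal mean-square exponent can be learned from bounded, noisy responses in polynomial time. The estimator uses convex optimization and singular value decompositions. We make no claim about gradient training of AdaFNN.

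## 2 Related Work

### 2.1 Index Models

Functional index models assume that $F$ depends on finitely many scores. Chen, Hall and Müller (2011) obtained polynomial prediction rates for single and additive multiple index models. Yao et al. (2021) proved that AdaFNN approximates continuous index models. For Gaussian vectors, Diakonikolas et al. (2023) use queries to compete with the best index model when the target is arbitrary.

**Drawbacks.** These results do not quantify how close a general target is to an index model.

### 2.2 Encoders Chosen without the Response

Approximation and estimation rates for nonlinear functionals are usually proved with an encoder determined by the inputs or by prior smoothness information. Recent examples are Shi et al. (2024), Adcock, Griebel and Maier (2026), and Jiao and McKeague (2026). Analyticity is known to give polynomial rates in infinite dimension, both for approximation (Cohen, DeVore and Schwab, 2011) and for estimation (Hoang, Wang and Zech, 2026).

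**Drawbacks.** This work counts parameters or observations. It does not minimize the number of linear scores for the target at hand.

### 2.3 Encoders Built from Derivatives

Active subspaces choose scores from the gradient covariance of $F$ and bound the error by its trailing eigenvalues (Constantine, Dow and Wang, 2014; Zahm et al., 2020). For particular differential equations, adjoint corrections double the order of accuracy of an output functional (Pierce and Giles, 2000).

The closest general result that we know is due to Cohen and DeVore (2016). If a compact set has Kolmogorov widths $O(d^{-\alpha})$ with $\alpha>1$, then its image under a bounded holomorphic map has widths $O(d^{-\alpha+1+\varepsilon})$. Applied to the derivative of $F$ and combined with a first-order expansion, this gives uniform error $d^{-2\alpha+1+\varepsilon}$.

**Drawbacks.** Active subspace bounds need a Poincaré inequality for the law of $X$. The bound from that width theorem gives no gain for $\alpha\le1$, and by Theorem 1 below no uniform bound can reach the mean-square exponent.

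### 2.4 Borrowed Techniques

Piecewise Taylor expansions of analytic maps appear in Bonito et al. (2021). Our bound on slices of a coefficient array is the mixed-norm step in proofs of the Bohnenblust–Hille inequality (Defant et al., 2011). Computing a main part exactly and sampling the rest goes back to Bakhvalov (1959), and the spectral form used here resembles Hutch++ (Meyer et al., 2021). We combine two sampling distributions as in Veach and Guibas (1995). One lower bound stores an address in a Hadamard row, as in Bernstein and Vazirani (1997).

## 3 Methodology

Let $\mathcal C=\mathcal C([0,1])$ carry the supremum norm $\|\cdot\|$, and let $|\cdot|$ be the Euclidean norm. Fix $\alpha>0$ and put $r=\lceil\alpha\rceil$. The curves belong to the compact convex set
$$K=\{x:\ \|x^{(i)}\|\le1\text{ for }0\le i<r,\quad |x^{(r-1)}(s)-x^{(r-1)}(t)|\le|s-t|^{\alpha-r+1}\}.$$

Fix $R\ge1$ and let $\Omega=\{x\in\mathcal C:\operatorname{dist}(x,K)<1/R\}$. For $\sigma\ge1$, the Gevrey class $\mathcal F_\sigma$ consists of the smooth $F:\Omega\to\mathbb R$ whose Fréchet derivatives satisfy, in the multilinear norm,
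$$\|F^{(k)}(x)\|\le R^k(k!)^\sigma\qquad(x\in\Omega,\ k\ge0).\tag{1}$$

The case $\sigma=1$ is analyticity. By compactness, every functional that is real analytic near $K$ is a multiple of an element of $\mathcal F_1$ for some $R$. Examples include continuous polynomials on $\mathcal C$, integrals $\int\varphi(x(t))\,dt$ with analytic $\varphi$, analytic functions of point values, and analytic functions of finitely many of these.

A *layer with $d$ bases* is a bounded linear map $c:\mathcal C\to\mathbb R^d$. For a probability law $\mu$ on $K$, its error is
$$e(F,c,\mu)=\inf_g\|F-g\circ c\|_{L^2(\mu)},$$
where the infimum is over measurable heads. For a layer shared by $T$ targets, each with its own head, define
$$\mathcal E(d,T)=\sup_\mu\ \sup_{F_1,\dots,F_T\in\mathcal F_\sigma}\ \inf_c\ \max_{i\le T}e(F_i,c,\mu).$$
For a layer chosen before the target, define
$$\mathcal E(d,\infty)=\sup_\mu\ \inf_c\ \sup_{F\in\mathcal F_\sigma}e(F,c,\mu).$$
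The quantities $\mathcal U(d,T)$ and $\mathcal U(d,\infty)$ are defined in the same way, with the supremum over $K$ in place of the $L^2(\mu)$ norm.

Allowing all scores and heads strengthens the lower bounds, while the upper bounds still apply to networks. A measurable head can be approximated in $L^2$ by a continuous one. If a head has uniform error at most $\delta>0$, compactness gives an $L$ such that $|F(x)-F(x')|\le3\delta+L|c(x)-c(x')|$ on $K$. The continuous head $v\mapsto\min_{x'\in K}\{F(x')+L|v-c(x')|\}$ then has error at most $3\delta$. Since $K$ is equicontinuous, each score is a uniform limit on $K$ of integrals $\langle\beta,x\rangle$. Theorem 1 of Yao et al. (2021) now replaces the bases and the head by neural networks, with arbitrarily small additional error.

### 3.1 Multiscale Patterns

Let $I_b$ be continuous piecewise polynomial interpolation of degree $r$ on $2^b$ equal cells, with $n_b=r2^b+1$ equally spaced nodes. The spaces and the nodes are nested. For $x\in K$,
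$$\|x-I_bx\|\le C2^{-\alpha b},\qquad I_bx-I_{b-1}x=2^{-\alpha b}S_bu_b(x),\qquad u_b(x)\in[-1,1]^{n_b}.\tag{2}$$
Here $u_b$ is linear in $x$. The map $S_b:\ell_\infty^{n_b}\to\mathcal C$ is a sufficiently large fixed multiple of the map from nodal values to the interpolant, so $\|S_b\|\le C$.

Fix a level $B$ and put $D=n_B$. The vectors $u_b(x)$ with $B<b\le3B$ are called *fine*. A *pattern* is a feature map of one of the forms
$$\Phi(x)=\phi(x),\qquad \phi(x)\otimes u_b(x),\qquad \phi(x)\otimes u_b(x)\otimes u_{b'}(x),$$
where $\phi(x)\in[-1,1]^q$ is a measurable function of $I_Bx$ and $B<b\le b'\le3B$. Its *size* $P$ is its number of entries.

Let $A$ be an array of the same shape. For each fine slot, sum the Euclidean norms of the slices obtained by fixing the index in that slot. Write $\|A\|_{2,1}$ for the largest of these sums. If there is no fine slot, put $\|A\|_{2,1}=|A|$.

### 3.2 Constructing the Layer

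Let $\Lambda=D^\eta$ for a small $\eta>0$. Lemma 1 approximates an analytic target by at most $\Lambda$ terms $\langle A,\Phi(x)\rangle$. For a term of size $P$, both its values and $\|A\|_{2,1}$ are bounded by $\Lambda P^{-\alpha}$.

Lemma 3 shows that about $D$ adapted scores evaluate a term exactly if $P\le D^2$. Otherwise they evaluate it with root mean squared error of order $\|A\|_{2,1}\sqrt{P/D^3}$. The two ends of the range $D^2\le P\le D^3$ produce the exponents $2\alpha+1/2$ and $3\alpha$. This step uses only the convex constraint on $\|A\|_{2,1}$, which leads to the following estimator.

**Algorithm 1: Learning a Basis Layer**

*Input:* data $(X_i,Y_i)_{i\le n}$, a number of bases $d$, and $\eta>0$.

1. Choose $B$ with $D\asymp d^{1-2\eta}$. List the patterns of Lemma 1 whose size is at most $P_*=\min\{n^{1/(2\alpha+1)},D^3\}$.
2. Fit their arrays by least squares, subject to $\|A\|_{2,1}\le\Lambda P^{-\alpha}$ for each pattern.
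3. Apply Lemma 3 with $m=D$ to each fitted term, and collect the scores that it uses.
4. Return these scores, with the head that adds the estimated terms and clips the sum to $[-1,1]$.

Every score is a linear combination of values of the curve on a grid of $O(d^3)$ points.

## 4 Theoretical Analysis

Put
$$\gamma=\min\{2\alpha,\ \alpha+\tfrac12\}.$$
Implied constants may depend on $\alpha,\sigma,R,\varepsilon$, but not on $d,T,n$. The proofs are in the Supplementary Material.

**Theorem 1 (Parsimony of adaptive bases).** *Assume that $1\le\sigma<1+\alpha$. Then*
$$\mathcal E(d,\infty)\asymp\mathcal U(d,\infty)\asymp d^{-\alpha}.$$
*For every $\varepsilon>0$ and all $1\le T\le d$,*
$$d^{-\alpha}(T/d)^{\gamma}\ \lesssim\ \mathcal E(d,T)\ \lesssim\ d^{-\alpha+\varepsilon}(T/d)^{\gamma},\tag{3}$$
$$d^{-\alpha}(T/d)^{\alpha}\ \lesssim\ \mathcal U(d,T)\ \lesssim\ d^{-\alpha+\varepsilon}(T/d)^{\alpha}.\tag{4}$$
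*The lower bounds already hold for polynomial targets of degree at most three.*

*Remark 1.* Suppose that $d_0$ bases chosen without the response are needed for a given worst-case mean squared error. Then $T\le d_0$ responses need
$$d_0^{\alpha/(\alpha+\gamma)+o(1)}\,T^{\gamma/(\alpha+\gamma)}$$
adaptive bases. For $\alpha\le1/2$ this is $d_0^{1/3+o(1)}T^{2/3}$. For every $\alpha$ the exponent of $d_0$ is below $1/2$. The exponent of $T$ is below one, so sharing a layer is more economical than building a separate layer for each response.

*Remark 2.* The upper bound in (3) comes from a random layer whose distribution does not depend on $\mu$. Its error bound holds at every fixed curve in $K$, in mean square over the choice of the layer.

Uniform bounds on the curves and the target can be dropped if the error is measured in probability.

**Corollary 1.** *Assume that*

*(i) almost every path of $X$ belongs to a multiple of $K$;*

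*(ii) $F$ is real analytic on $\mathcal C$.*

*Then for every $\varepsilon>0$ there are layers $c_d$ with $d$ bases and heads $g_d$ such that*
$$\mathbb P\big(|F(X)-g_d(c_d(X))|\le d^{-\alpha-\gamma+\varepsilon}\big)\longrightarrow1.$$

For example, every analytic functional of Brownian motion is within $d^{-3/2+\varepsilon}$ of a function of $d$ scores, with probability tending to one.

The next result shows that the restriction on $\sigma$ is sharp, apart from the boundary value.

**Theorem 2 (Smoothness threshold).** *Assume that $\sigma>1+\alpha$. Then for every $\varepsilon>0$,*
$$d^{-\alpha-\varepsilon}\lesssim\mathcal E(d,1)\le\mathcal U(d,1)\lesssim d^{-\alpha}.$$

*Remark 3.* As $\sigma$ crosses $1+\alpha$, the mean-square exponent jumps from $\alpha+\gamma$ to $\alpha$. A class defined by bounds on finitely many derivatives contains a multiple of $\mathcal F_\sigma$, so the same lower bound holds for it.

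Now let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$, where

(i) $X\in K$ has an arbitrary unknown law $\mu$ and is observed without error;

(ii) $|Y|\le1$ and $\mathbb E[Y\mid X]=F(X)$ for some $F\in\mathcal F_\sigma$.

Let $\mathcal R(n,d)$ be the minimax value of $(\mathbb E\|\hat g\circ\hat c-F\|^2_{L^2(\mu)})^{1/2}$ over possibly randomized estimators with $d$ bases. Let $\mathcal R_0(n,d)$ be the same quantity when $\hat c$ may not depend on the responses.

**Theorem 3 (Learning the bases).** *Assume that $1\le\sigma<1+\alpha$. For every $\varepsilon>0$ and all $1\le d\le n$,*
$$n^{-\frac{\alpha}{2\alpha+1}-\varepsilon}+d^{-\alpha-\gamma}\ \lesssim\ \mathcal R(n,d)\ \lesssim\ n^{\varepsilon}\big(n^{-\frac{\alpha}{2\alpha+1}}+d^{-\alpha-\gamma}\big).$$
*The same bounds hold for $\mathcal R_0(n,d)$ with $d^{-\alpha}$ in place of $d^{-\alpha-\gamma}$. For fixed and known $\alpha,\sigma,R,\varepsilon$, Algorithm 1 attains the upper bound on $\mathcal R(n,d)$ for all sufficiently large $d$. It runs in time polynomial in $n$ in the real-arithmetic model.*

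*Remark 4.* On this class, adaptation does not improve the best exponent in $n$. It reduces the number of bases needed to reach that exponent, as the following values show.

| $\alpha$ | minimax error | bases chosen without the response | adaptive bases |
|---|---|---|---|
| $1/2$ | $n^{-1/4}$ | $n^{1/2}$ | $n^{1/6}$ |
| $1$ | $n^{-1/3}$ | $n^{1/3}$ | $n^{2/15}$ |
| $2$ | $n^{-2/5}$ | $n^{1/5}$ | $n^{4/45}$ |

All entries are up to factors $n^{o(1)}$.

## 5 Conclusion

The parsimony of a Basis Layer does not require an index model. For Hölder curves and analytic targets, adapting the bases more than doubles the worst-case exponent of the root mean squared error, and it triples that exponent when $\alpha\le1/2$. No choice of linear scores and head does better.

The results concern exponents, and the constants in our construction may be large. The boundary case $\sigma=1+\alpha$ remains open. So do the effect of measurement error in the curves and the question of whether gradient training finds equally good bases.

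# Supplementary Material

Throughout, $C$ denotes a constant that may change from line to line.

## 1 Proof of Theorem 1

### 1.1 Expanding the Target

We use one inequality from harmonic analysis (Bayart, 2002; see also Defant et al., 2011). If $f$ is a homogeneous polynomial of degree $k$ in any number of complex variables, then
$$|\text{coefficient vector of }f|\le2^{k/2}\,\mathbb E|f(\zeta)|,\tag{5}$$
where the coordinates of $\zeta$ are independent and uniform on the unit circle.

**Lemma 1.** *Let $1\le\sigma<1+\alpha$ and $\eta>0$, and let $B$ be sufficiently large. Put $D=n_B$ and $\Lambda=D^\eta$. There is a list of at most $\Lambda$ patterns $\Phi_\tau$, of sizes $P_\tau$, with the following property. For each $F\in\mathcal F_\sigma$ there are real arrays $A_\tau$ such that*
$$\sup_{x\in K}\Big|F(x)-\sum_\tau\langle A_\tau,\Phi_\tau(x)\rangle\Big|\le CD^{-3\alpha},\tag{6}$$
$$\sup_{x\in K}|\langle A_\tau,\Phi_\tau(x)\rangle|\le\Lambda P_\tau^{-\alpha},\qquad\|A_\tau\|_{2,1}\le\Lambda P_\tau^{-\alpha}.\tag{7}$$

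*Proof.* We write $D^{o(1)}$ for bounds of the form $2^{o(B)}$ that are uniform in $F$, $x$ and all indices. Choose integers $b_0$ and $k_*$ with
$$2^{b_0}\asymp B/\log^2B,\qquad k_*=\lceil B/\sqrt{\log B}\,\rceil.$$
Since $\sigma-1<\alpha$, there is $\theta>0$ such that, for large $B$,
$$k_*^{\sigma-1}2^{-\alpha b_0}\le B^{-\theta},\qquad (C\log^2B)^{k_*}=D^{o(1)}.\tag{8}$$
All expansion points below lie within $C2^{-\alpha b_0}$ of $K$. They therefore belong to the convex set $\Omega$ when $B$ is large.

*Step 1: fine levels.* For $x\in K$ put
$$h=I_Bx,\qquad w=I_{3B}x-h=\sum_{B<b\le3B}2^{-\alpha b}S_bu_b(x).$$
By (2), $\|w\|\le CD^{-\alpha}$ and $\|x-h-w\|\le CD^{-3\alpha}$. Taylor's formula gives
$$F(x)=F(h)+F^{(1)}(h)[w]+\tfrac12F^{(2)}(h)[w,w]+O(D^{-3\alpha}).\tag{9}$$

*Step 2: localization.* Round the nodal values of $I_{b_0}x$ to multiples of $2^{-\alpha b_0}$, and let $y=y(x)$ be the resulting interpolant. The number of possible centers $y$ is at most
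$$(C2^{\alpha b_0})^{n_{b_0}}=2^{O(B/\log B)}=D^{o(1)}.$$
Redefine $u_{b_0}$ by $I_{b_0}x-y=2^{-\alpha b_0}S_{b_0}u_{b_0}$. Then
$$h-y=\sum_{b=b_0}^B2^{-\alpha b}S_bu_b.$$
All entries of $u=(u_{b_0},\dots,u_B)$ lie in $[-1,1]$. Both $y$ and $u$ are functions of $I_Bx$.

*Step 3: coarse levels.* Fix $j\in\{0,1,2\}$ and expand $F^{(j)}(h)$ about $y$ through degree $k_*-1$. Since $((k+j)!)^\sigma/k!\le C^{k+1}(k!)^{\sigma-1}$, (1) and (8) bound the remainder by
$$C\big(Ck_*^{\sigma-1}2^{-\alpha b_0}\big)^{k_*}=O(D^{-3\alpha}).$$
The term of degree $k$ is the sum, over tuples $(b_1,\dots,b_k)\in\{b_0,\dots,B\}^k$, of the $j$-linear forms
$$\frac1{k!}F^{(k+j)}(y)\big[2^{-\alpha b_1}S_{b_1}u_{b_1},\dots,2^{-\alpha b_k}S_{b_k}u_{b_k},\ \cdot\ \big].$$
Each has norm at most
$$C^{k+1}(k!)^{\sigma-1}2^{-\alpha\sum_ib_i}.\tag{10}$$
This bound remains valid for complex $u$ with entries of modulus at most one, and for complex arguments in the remaining $j$ slots. Indeed, splitting each argument into real and imaginary parts costs a factor $2^{k+j}$.

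Put $s=\sum_i(b_i-b_0)$. By (8), the quantity (10) is at most $C2^{-\alpha s}$. The tuples with $s>8B$ therefore contribute at most
$$C\sum_{k<k_*}2^{-4\alpha B}(1-2^{-\alpha/2})^{-k}=O(D^{-3\alpha}),$$
and we discard them. Since $k_*=o(B)$, the number of remaining tuples is at most
$$\sum_{k<k_*}\binom{8B+k}{k}=D^{o(1)}.$$

*Step 4: counting monomials.* Group the remaining tuples by their type $\nu$, where $\nu_b$ is the number of occurrences of level $b$. A type of degree $k$ contains $k!/\nu!$ tuples, where $\nu!=\prod_b\nu_b!$. Hence there are $D^{o(1)}$ types, and each satisfies $k!/\nu!\le D^{o(1)}$.

The sum over the tuples of type $\nu$ is a polynomial $p^{(j)}_{y,\nu}(u)$ that is homogeneous of degree $\nu_b$ in each $u_b$. We have $n_b+k_*\le C2^b\log^2B$ for $b\ge b_0$. By (8), the number $q_\nu$ of monomials of this type satisfies
$$q_\nu\le\prod_b\frac{(n_b+k_*)^{\nu_b}}{\nu_b!}\le D^{o(1)}\,\frac{2^{\sum_bb\nu_b}}{k!}.$$
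Combining this with (10) gives, on the complex unit polydisc,
$$\|p^{(j)}_{y,\nu}(u)\|\le D^{o(1)}(k!)^{\sigma-1-\alpha}q_\nu^{-\alpha}\le D^{o(1)}q_\nu^{-\alpha}.\tag{11}$$

*Step 5: patterns.* For a center $y$ and a type $\nu$, let $\phi(x)$ be the vector of these $q_\nu$ monomials of $u(x)$, multiplied by the indicator of $y(x)=y$. Attach zero, one or two fine vectors in every possible way. This gives $D^{o(1)}$ patterns, independent of $F$. Substituting the expansions of Step 3 into (9) proves (6).

Here $A_\tau$ is the coefficient array of a scalar polynomial $f$. With two fine slots it is
$$f(u,z,z')=p^{(2)}_{y,\nu}(u)\big[2^{-\alpha b}S_bz,\ 2^{-\alpha b'}S_{b'}z'\big],$$
halved when $b=b'$. We treat $z$ and $z'$ as separate variables even in that case. The cases with fewer fine slots are analogous.

By (11), $|f|\le a:=D^{o(1)}P_\tau^{-\alpha}$ on the complex unit polydisc in all variables. This gives the first bound in (7). By Parseval's identity it also gives the second when there is no fine slot.

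If $z$ is a fine slot, write $f=\sum_tz_tf_t$. Choosing the phases of the $z_t$ shows that $\sum_t|f_t|\le a$ on the polydisc of the other variables. Each $f_t$ is homogeneous of degree at most $k_*$, and its coefficient vector is the $t$-th slice of $A_\tau$. By (5), the Euclidean norms of these slices sum to at most
$$2^{k_*/2}\,\mathbb E\sum_t|f_t(\zeta)|\le2^{k_*/2}a=D^{o(1)}P_\tau^{-\alpha}.$$
For large $B$, all the final factors $D^{o(1)}$ are at most $\Lambda$. ∎

### 1.2 Compressing One Term

**Lemma 2.** *Let $1\le m\le D\le N$. Let $A$ be a real matrix with columns $a_1,\dots,a_N$, and put $a=\sum_t|a_t|$. There is a random linear map $z\mapsto\hat z$ on $\mathbb R^N$ that reads $D$ independent uniformly chosen coordinates of $z$ and at most $2m$ further linear forms. For every $z\in[-1,1]^N$ and every vector $\phi$, it satisfies*
$$\mathbb E\hat z=z,\qquad\mathbb E|\hat z|^2\le\frac{2N^2}{D},\qquad\mathbb E\langle\phi,A(\hat z-z)\rangle^2\le\frac{a^2|\phi|^2}{m^2}.$$

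*Proof.* Put $\rho_t=|a_t|/a$, or $\rho_t=1/N$ if $a=0$. In addition to the $D$ uniform indices, draw $m$ independent indices from $\rho$. Let $\xi_t$ be the total number of times that $t$ is drawn. Its mean is $w_t=D/N+m\rho_t$. Put $W=\operatorname{diag}(w_t)$ and $\tilde z_t=\xi_tz_t/w_t$.

Then $\mathbb E\tilde z=z$. By independence of the draws,
$$\operatorname{Var}\langle v,\tilde z\rangle\le\sum_tv_t^2z_t^2/w_t$$
for every $v$. Thus $\operatorname{Cov}\tilde z\preceq W^{-1}$.

Let $\Pi$ be the orthogonal projection onto $m$ leading right singular vectors of $AW^{-1/2}$. The squared Frobenius norm of this matrix is $\sum_t|a_t|^2/w_t\le a^2/m$. Consequently
$$\|AW^{-1/2}(I-\Pi)\|_{\rm op}^2\le a^2/m^2.\tag{12}$$
Read $\Pi W^{1/2}z$ exactly, using $m$ linear forms, and set
$$\hat z=W^{-1/2}\big[\Pi W^{1/2}z+(I-\Pi)W^{1/2}\tilde z\big].$$
This is unbiased, and $\operatorname{Cov}\hat z\preceq W^{-1/2}(I-\Pi)W^{-1/2}$. The third assertion follows from (12). The second follows from $|z|^2+\operatorname{tr}W^{-1}\le N+N^2/D$. ∎

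The *shared scores* are the $D$ nodal values of $I_Bx$ and, for each fine level $b$, two independent lists of $D$ uniformly chosen coordinates of $u_b(x)$. There are at most $(4B+1)D$ of them. They do not depend on the target.

**Lemma 3.** *Let $1\le m\le D$, let $\Phi$ be a pattern of size $P$, and let $A$ be a real array of the same shape. The shared scores and at most $4m$ further random scores give an estimate of $\langle A,\Phi(x)\rangle$ with the following properties. It is exact if $P\le Dm$ or if $\Phi$ has no fine slot, and in these cases it uses no random score. Otherwise its root mean squared error at each $x\in K$ is at most*
$$\|A\|_{2,1}\sqrt{\frac{3P}{Dm^2}}.$$

*Proof.* The nodal values determine $\phi=\phi(x)$, and $|\phi|^2\le q$. This settles the case with no fine slot.

Suppose that there is one fine vector $z$, of length $N>D$. The term is $\langle\phi,Az\rangle$ for a $q\times N$ matrix $A$. If $P=qN\le Dm$, then $q\le m$ and we read $Az$ exactly. Otherwise we use $\langle\phi,A\hat z\rangle$. By Lemma 2, its mean squared error is at most $\|A\|_{2,1}^2q/m^2$, and $q\le P/D$.

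Suppose that there are two fine vectors $z,z'$, of lengths $D<N\le N'$. Then $P>Dm$. Apply Lemma 2 to each slot, taking the corresponding slices of $A$ as columns. Use the first shared list for $z$ and the second for $z'$, with independent further draws. Then $\hat z$ and $\hat z'$ are independent. The estimate $\langle A,\phi\otimes\hat z\otimes\hat z'\rangle$ has error
$$\langle A,\phi\otimes(\hat z-z)\otimes z'\rangle+\langle A,\phi\otimes\hat z\otimes(\hat z'-z')\rangle.$$
The second summand has mean zero given $\hat z$, so the two are orthogonal. Apply Lemma 2 to the first, and conditionally on $\hat z$ to the second. The mean squared error is at most
$$\frac{\|A\|_{2,1}^2}{m^2}\Big(qN'+\frac{2qN^2}{D}\Big)\le\|A\|_{2,1}^2\,\frac{3qNN'}{Dm^2}.$$
Every score used is a linear form in $x$, chosen without reference to $x$. ∎

### 1.3 Upper Bounds

Take the largest $b$ with $n_b\le d$. For large $d$, the predictor $F(I_bx)$ uses at most $d$ fixed scores and has uniform error $O(d^{-\alpha})$. Bounded values of $d$ are covered, here and below, by $|F|\le1$. Thus, for every $\sigma\ge1$,
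$$\mathcal E(d,\infty)\le\mathcal U(d,\infty)\lesssim d^{-\alpha}.\tag{13}$$

Fix a small $\eta>0$ and choose $B$ with $D\asymp d^{1-2\eta}$. If $D<T\le d$, the upper bounds in (3) and (4) follow from (13) once $2\eta\gamma\le\varepsilon$. Assume therefore that $T\le D$, and put $m=\lfloor D/T\rfloor\ge D/(2T)$.

Apply Lemma 1 to each target. Drop the terms with $P_\tau>Dm^2$ and apply Lemma 3 to the others, using the same shared scores throughout. For large $d$, the total number of scores is at most
$$(4B+1)D+4m\Lambda T\le(4B+1)D+4D^{1+\eta}\le d.$$

A dropped term is at most $\Lambda D^{-\alpha}m^{-2\alpha}$ by (7). A term with $P_\tau\le Dm$ is exact. Any other term has root mean squared error at most
$$\max_{Dm\le P\le Dm^2}\Lambda P^{-\alpha}\sqrt{\frac{3P}{Dm^2}}=\sqrt3\,\Lambda D^{-\alpha}\max\{m^{-\alpha-1/2},m^{-2\alpha}\}.\tag{14}$$
By (6) and Minkowski's inequality, each target has root mean squared error at most $C\Lambda^2D^{-\alpha}m^{-\gamma}$ at every $x\in K$. Integrating over $\mu$ shows that each target has this error in $L^2(\mu)$, in mean square over the random layer.

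We need one realization that serves all $T$ targets. By Markov's inequality, a given target has at most twice this error with probability at least $3/4$. Concatenate $1+\lceil\log_2T\rceil$ independent copies of the layer. With positive probability every target succeeds in at least one copy, and its head uses that copy. The number of scores is still $O(D^{1+\eta}\log d)\le d$ for large $d$. Taking $\eta$ small proves the upper bound in (3).

For (4), keep only the terms with $P_\tau\le Dm$, which are evaluated exactly. By (6) and (7), the uniform error is at most $C\Lambda^2(Dm)^{-\alpha}$, as required.

### 1.4 Lower Bounds

Fix a smooth bump supported in $(0,1)$ with value one at $1/2$. Place $M$ rescaled copies $\psi_i$ on equal cells of $[0,1/2]$, and $N$ copies $\tilde\psi_t$ on equal cells of $[1/2,1]$. For a sufficiently small $\kappa=\kappa(\alpha)>0$,
$$x_{v,z}=\kappa M^{-\alpha}\sum_{i\le M}v_i\psi_i+\kappa N^{-\alpha}\sum_{t\le N}z_t\tilde\psi_t$$
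belongs to $K$ whenever $v\in[-1,1]^M$ and $z\in[-1,1]^N$. Let $\mathbf v(x)$ and $\mathbf z(x)$ list the values of $x$ at the two sets of bump centers. Both maps are contractions from $\mathcal C$ to $\ell_\infty$.

Let $z$ have independent coordinates with density $\cos^2(\pi s/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Let $v$ be independent of $z$, and let $\mu$ be the law of $x_{v,z}$.

Any layer with $d$ bases satisfies $c(x_{v,z})=L_1v+L_2z$ for some matrices $L_1,L_2$. Let $Q$ be the orthogonal projection onto $\ker L_2$, so that $\operatorname{tr}Q\ge N-d$. For every $a\in\mathbb R^N$ and every measurable $g$,
$$\mathbb E\big(\langle a,z\rangle-g(L_2z)\big)^2\ge|Qa|^2/\pi^2.\tag{15}$$

To prove this, assume that the left side is finite. Let $p$ be the density of $z$, and put $S=-\langle Qa,\nabla\log p(z)\rangle$. Integration along lines parallel to $Qa$ gives
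$$\mathbb E[S\,g(L_2z)]=0,\qquad\mathbb E[S\langle a,z\rangle]=|Qa|^2.$$
Since $\mathbb ES^2=\pi^2|Qa|^2$, the Cauchy–Schwarz inequality yields (15).

Conditioning on $v$, we conclude that every target of the form $F(x)=\langle G(\mathbf v(x)),\mathbf z(x)\rangle$ satisfies
$$e(F,c,\mu)^2\gtrsim N^{-2\alpha}\,\mathbb E\big|Q\,G(\kappa M^{-\alpha}v)\big|^2.\tag{16}$$

Now let $M$ be the power of two in $[2d/T,4d/T)$, and put $N=MT$. Split the coordinates of $z$ into groups $J_1,\dots,J_T$ of size $M$. Write $\mathbf z^i(x)$ for the part of $\mathbf z(x)$ in $J_i$, and put $\omega_i=M^{-1}\sum_{t\in J_i}Q_{tt}$. Since $N\ge2d$,
$$\frac1T\sum_{i\le T}\omega_i\ge\frac12.\tag{17}$$

Let $H$ be an $M\times M$ Hadamard matrix, and let $v$ be a uniformly chosen row of $H$. Then $\mathbb Evv^\top=I$, and $Hv/M$ is a uniformly chosen coordinate vector. Consider the two families of targets
$$F_i(x)=\frac1M\langle\mathbf v(x),\mathbf z^i(x)\rangle,\qquad \tilde F_i(x)=\sum_{t\le M}\Big(\frac{(H\mathbf v(x))_t}{M}\Big)^2\mathbf z^i(x)_t.$$
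Because $|H\mathbf v(x)|/M\le\|x\|$, both come from multilinear forms of norm at most one. As $\Omega$ lies in the ball of radius two, a fixed multiple of each belongs to $\mathcal F_\sigma$. By (16),
$$e(F_i,c,\mu)^2\gtrsim N^{-2\alpha}M^{-2\alpha-1}\omega_i,\qquad e(\tilde F_i,c,\mu)^2\gtrsim N^{-2\alpha}M^{-4\alpha}\omega_i.\tag{18}$$
Use the first family when $\alpha\ge1/2$ and the second otherwise. Together with (17), this proves the lower bound in (3). Taking $T=d$ gives $\mathcal E(d,\infty)\ge\mathcal E(d,d)\gtrsim d^{-\alpha}$.

For (4), take an extreme point $z$ of $\ker L_2\cap[-1,1]^N$. At most $d$ of its coordinates have modulus below one. Hence some group $J_i$ contains at least $M/2$ coordinates of modulus one. Let $v$ be the sign vector of $z$ on that group. The curves $x_{v,z}$ and $x_{v,-z}$ have the same scores, while their values of $F_i$ differ by at least $\kappa^2(MN)^{-\alpha}$. This proves the lower bound in (4) and completes the proof of Theorem 1. ∎

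### 1.5 Proof of Corollary 1

Fix $L$ with $\mathbb P(X\in LK)>0$. For some $R$, a positive multiple of $x\mapsto F(Lx)$ lies in $\mathcal F_1$. Apply (3), with $T=1$ and $\varepsilon/2$, to the conditional law of $X/L$ given $X\in LK$. By Markov's inequality, the probability of an error above $d^{-\alpha-\gamma+\varepsilon}$ is at most
$$\mathbb P(X\notin LK)+C_Ld^{-\varepsilon}.$$
Let $L$ tend to infinity sufficiently slowly with $d$. ∎

## 2 Proof of Theorem 2

The upper bound is (13). For the lower bound we construct a target that reads an address from the first half of the curve and returns the value at that address in the second half.

Use the construction of Section 1.4 with $N=2d$ and $M=\lceil8\log_2N\rceil$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $v^1,\dots,v^N\in\{\pm1\}^M$ at pairwise Hamming distance at least $M/8$. Thus $|v^t-v^{t'}|/\sqrt M\ge1/\sqrt2$ for $t\ne t'$. Let $v$ be uniform on these vectors.

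Choose $\sigma'$ with $1<\sigma'<\sigma-\alpha$. Gevrey functions of order $\sigma'>1$ include compactly supported bumps and are stable under composition with polynomials (Rodino, 1993, Section 1.4). Hence there is a radial function $\Theta(w)=\chi(|w|^2)$, supported in $|w|\le1/4$, with
$$\Theta(0)=1,\qquad\|\Theta^{(k)}(w)\|\le C^{k+1}(k!)^{\sigma'}.$$
The constant is independent of the dimension. Indeed, a derivative along a line depends only on the restriction of $\Theta$ to a plane through the origin, and polarization costs at most $e^k$.

Put $\delta=\kappa M^{-\alpha}$ and
$$F(x)=\lambda\sum_{t\le N}\Theta\Big(\frac{\mathbf v(x)/\delta-v^t}{\sqrt M}\Big)\,\mathbf z(x)_t.$$
Near any point, at most one summand is nonzero. The argument of $\Theta$ is an affine map from $\mathcal C$ to $\ell_2^M$ whose linear part has norm at most $1/\delta$. The product rule gives
$$\|F^{(k)}(x)\|\le C\lambda(C/\delta)^k(k!)^{\sigma'}\qquad(x\in\Omega).$$

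Let $\beta=\sigma-\sigma'>\alpha$. For every $L>0$ we have $L^k/(k!)^\beta\le\exp(\beta L^{1/\beta})$. Hence $F\in\mathcal F_\sigma$ for
$$\lambda=\exp(-CM^{\alpha/\beta})=d^{-o(1)}.$$
In the notation of (16), $G(\delta v^t)$ is $\lambda$ times the $t$-th coordinate vector. Every layer with $d$ bases therefore satisfies
$$e(F,c,\mu)^2\gtrsim N^{-2\alpha}\lambda^2\,\frac{\operatorname{tr}Q}{N}\gtrsim d^{-2\alpha-o(1)}.\qquad∎$$

## 3 Proof of Theorem 3

### 3.1 Upper Bounds

For bounded $d$ the zero predictor suffices, so let $d$ be large. Let $\mathcal H$ be the set of functions allowed in Step 2 of Algorithm 1. It lies in a linear space of dimension at most $\Lambda P_*$. By Lemma 1 and $P_*\le D^3$, it contains a function within $C\Lambda^2P_*^{-\alpha}$ of $F$, uniformly on $K$.

We use Theorem 11.5 of Györfi et al. (2002). If $|Y|\le1$ and $\mathcal H$ lies in a linear space of dimension $V$, then the least squares estimate over $\mathcal H$, clipped to $[-1,1]$ and denoted by $\bar f$, satisfies
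$$\mathbb E\|\bar f-F\|_{L^2(\mu)}^2\le2\inf_{f\in\mathcal H}\|f-F\|_{L^2(\mu)}^2+\frac{C(V+1)\log n}{n}.$$
Its proof uses optimality only to compare empirical risks, so an optimization error of $1/n$ adds at most $2/n$. We obtain
$$\big(\mathbb E\|\bar f-F\|_{L^2(\mu)}^2\big)^{1/2}\lesssim\Lambda^2\sqrt{\log n}\,\big(n^{-\frac{\alpha}{2\alpha+1}}+D^{-3\alpha}\big).\tag{19}$$

Condition on the data. Every fitted term has size at most $D^3$ and satisfies $\|A\|_{2,1}\le\Lambda P^{-\alpha}$. Apply Lemma 3 with $m=D$. By (14), the unclipped fitted function is reproduced with root mean squared error at most $\sqrt3\Lambda^2D^{-\alpha-\gamma}$ at every $x\in K$. Clipping both functions does not increase this error. The number of scores is at most $(4B+1)D+4\Lambda D\le d$. Adding (19) and taking $\eta$ small proves the upper bound on $\mathcal R(n,d)$.

The centers and types in Lemma 1 can be listed explicitly, and the retained patterns have at most $\Lambda P_*$ entries in total. Step 2 minimizes a convex quadratic over a product of explicit norm balls. It is a second-order cone program of polynomial size and can be solved to accuracy $1/n$ in polynomial time. Step 3 uses only sampling and singular value decompositions of matrices of polynomial size.

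For $\mathcal R_0(n,d)$, fit only the patterns with no fine slot and size at most $P_*$. These depend on the $D$ nodal values alone. Every pattern with a fine slot has size greater than $D$, so omitting them adds at most $\Lambda^2D^{-\alpha}$ to the approximation error. The same least squares bound gives the assertion.

### 3.2 Lower Bounds

The bound $\mathcal R(n,d)\gtrsim d^{-\alpha-\gamma}$ follows from (17) and (18) with $T=1$ and $Y=F(X)$, because these hold for every layer.

For $\mathcal R_0$, use the $T=d$ targets in (18). They share the law $\mu$, so the distribution of $\hat c$ is the same for all of them. Averaging over $\hat c$ and over the targets gives $\mathcal R_0(n,d)\gtrsim d^{-\alpha}$.

It remains to prove the lower bound in $n$, which holds for every estimator. Fix an integer $k\ge1/\varepsilon$ and let $n$ be large. Choose a power of two $M$ such that $P=M^k\asymp n^{1/(2\alpha+1)}$. Constants may now depend on $k$.

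Place $k$ groups of $M$ disjoint bumps in $[0,1]$, with amplitude $\delta=\kappa(kM)^{-\alpha}$. For $\mathbf i\in\{1,\dots,M\}^k$, let $x_{\mathbf i}\in K$ carry row $i_l$ of the Hadamard matrix $H$ on group $l$. Let $\mu$ be uniform on these $P$ curves.

Let $U_l(x)$ be $H/M$ applied to the values of $x$ at the centers of group $l$. Then $|U_l(x)|\le\|x\|$, and $U_l(x_{\mathbf i})$ is $\delta$ times the $i_l$-th coordinate vector. For a sign array $\xi\in\{\pm1\}^P$ and a small constant $\kappa'>0$, put
$$F_\xi(x)=\kappa'M^{-1/2}\langle\xi,\ U_1(x)\otimes\dots\otimes U_k(x)\rangle.$$

For at least half of all arrays $\xi$, the associated multilinear form on $(\ell_2^M)^k$ has norm at most $C\sqrt M$. To see this, take a $1/(2k)$-net of each unit sphere, with at most $(4k+1)^M$ points. The norm is at most twice the maximum over the product of these nets. Hoeffding's inequality and a union bound give the claim. For all such arrays, $F_\xi\in\mathcal F_\sigma$ if $\kappa'$ is small enough.

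A Hamming ball of radius $P/4$ contains at most $2^Pe^{-P/8}$ arrays. Greedy selection therefore gives at least $e^{P/8}/2$ admissible arrays at pairwise distance at least $P/4$. We have
$$F_\xi(x_{\mathbf i})=\xi_{\mathbf i}\Delta,\qquad\Delta=\kappa'M^{-1/2}\delta^k\asymp P^{-\alpha-1/(2k)},$$
so the selected targets are $\Delta$-separated in $L^2(\mu)$.

Let $Y\in\{\pm1\}$ have conditional mean $F_\xi(X)$. The Kullback–Leibler divergence between any two of the resulting sample laws is at most
$$Cn\Delta^2\le CP^{1-1/k}=o(P).$$
By Fano's inequality, every estimator has worst-case root mean squared error at least a constant multiple of $\Delta$. Since $\Delta\gtrsim n^{-\alpha/(2\alpha+1)-\varepsilon}$, the proof is complete. ∎
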